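\documentclass[twocolumn,twoside,10pt]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\mO}{\mathcal{O}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\Tk}{\mathcal{T}_k}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{A size--accuracy threshold for convex relaxations of wavelet tree projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projection onto rooted wavelet trees with $k$ out of $N$ nodes has two natural linear programs. One has size $\mO(N)$ and gives the optimal energy with relative error $\mO((\log N)/k)$. The other has size $\mO(Nk)$ and is exact. We prove that intermediate sizes can gain at most the logarithm. For a fixed tree order, fixed $\gamma>0$ and $\mathrm{polylog}(N)\le k\le N/2$, every convex relaxation with signal-independent constraints and size at most $Nk^{1-\gamma}$ has worst-case relative error $\Omega(1/k)$. The relaxation may combine linear inequalities, linear matrix inequalities (counted by their number of entries) and arbitrary convex constraints of bounded dimension. The bound is unconditional, and holds already for signals whose squared coefficients are bounded integers.
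\end{abstract}

\begin{IEEEkeywords}
Tree sparsity, wavelets, convex relaxations, extended formulations, integrality gaps.
\end{IEEEkeywords}

\section{Introduction}\label{intro}

The significant wavelet coefficients of a piecewise smooth signal tend to form a rooted subtree of the coefficient tree. Compression, denoising and model-based compressed sensing~\cite{modelbased} exploit this through \textit{tree projection}: among the rooted subtrees with $k$ of the $N$ nodes, find one that retains the most energy. This paper asks how accurately that problem can be solved by a convex program of a given size.

The classical methods lie at two extremes. The Condensing Sort and Select Algorithm (CSSA)~\cite{CSSA} solves a linear programming (LP) relaxation with $\mO(N)$ constraints, and complexity-penalized pruning~\cite{breiman,donoho} solves the corresponding Lagrangian relaxation. Cartis and Thompson~\cite{ETP} pointed out that neither is exact for a prescribed $k$. Building on~\cite{bohanec}, they gave an exact dynamic program, ETP, with $\mO(Nk)$ operations; see also~\cite{baldassarre}. By a general construction~\cite{martin}, ETP is itself an LP of size $\mO(Nk)$. The conclusion of~\cite{ETP} leaves the user to choose between speed and precision. One would hope for a compromise, such as a strengthened relaxation of size $N\sqrt{k}$ whose error is smaller by a power of $k$.

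Later work does not decide whether such a relaxation exists. There are nearly linear approximation algorithms~\cite{HIS,BIS,mucha}, but they are not given by convex programs. On arbitrary trees the exact problem is equivalent to $(\min,+)$-convolution~\cite{BIS,cygan}. This was regarded as evidence that quadratic time is necessary, until Alman and Vassilevska Williams~\cite{AVW} obtained subquadratic algorithms for polynomially bounded integer inputs.

We show that the compromise does not exist. Fix the tree order and $\gamma>0$, and let $k$ lie between a suitable power of $\log N$ and $N/2$. Every convex relaxation of size at most $Nk^{1-\gamma}$, in the sense of Section~\ref{prelim}, overestimates the optimal energy of some signal by a factor $1+\Omega(1/k)$ (Theorem~\ref{main}). The LP of the CSSA already achieves $1+\mO((\log N)/k)$. Its worst-case error is therefore within a factor $\mO(\log N)$ of the best possible, until the size comes close to that of ETP. It also follows that, for $1/N\le\epsilon\le1/\mathrm{polylog}(N)$, the size needed for relative error $\epsilon$ at the worst sparsity is $\Omega(N/\epsilon^{1-\gamma})$ and $\mO((N\log N)/\epsilon)$ (Corollary~\ref{scheme}).

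The closest methods come from the theory of extended formulations. We use the factorization principle of Yannakakis~\cite{yannakakis}, in its conic~\cite{fiorini,GPT} and approximate~\cite{BFPS} forms. That a basic relaxation can be as good as every polynomial-size one of its kind is known for certain NP-hard constraint satisfaction problems~\cite{CLRS,LRS}, and block-diagonal semidefinite formulations were studied in~\cite{fawzi}. For a problem solvable in polynomial time the issue is the precise exponent, as in the recent near-cubic bound for exact LP formulations of spanning trees~\cite{spanning}. We know of no earlier lower bound on the error of relaxations of tree projection of superlinear size.

\section{Further motivation and preliminaries}\label{prelim}

We use the tree of~\cite{ETP}. The order $d\ge2$ is fixed and $N=d^J$ with $J\ge2$. The root, node $1$, is at level $0$ and has $d-1$ children. Every node at levels $1,\ldots,J-1$ has $d$ children. A \textit{rooted tree} is a set of nodes that contains the root and is closed under taking parents, and $\Tk$ is the family of those with $k$ nodes. For a signal $y\in\RR^N$, put $w_i=y_i^2$ and $w(T)=\sum_{i\in T}w_i$. The tree projection of $y$ retains the energy
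$$E_k(w)=\max_{T\in\Tk}w(T).$$

Fix an integer $r\ge1$. A \textit{relaxation} has a vector $\xi$ of finitely many real variables, and constraints of three kinds:
\begin{enumerate}
\item linear equations;
\item linear matrix inequalities $F_i(\xi)\succeq0$, where $F_i$ is an affine map into the symmetric $b_i\times b_i$ matrices;
\item constraints $G_j(\xi)\in C_j$, where $G_j$ is an affine map into $\RR^r$ and $C_j$ is any convex set.
\end{enumerate}
It also has an affine map $\tau(\xi)\in\RR^N$ such that the indicator vector of every $T\in\Tk$ equals $\tau(\xi_T)$ for some feasible $\xi_T$. These data may depend arbitrarily on $N$ and $k$, but not on the signal. The value of the relaxation is
$$R(w)=\sup\{\langle w,\tau(\xi)\rangle:\xi\mbox{ feasible}\}\ge E_k(w).$$
Its \textit{size} is $\sum_ib_i^2$ plus the number of constraints of the third kind. Variables and equations are free, and a linear inequality costs $1$. Taking $r=3$ admits exponential and power cones, as well as second-order cones of any dimension, which split into linearly many three-dimensional ones. The \textit{gap} of the relaxation is the least $g\in[0,\infty]$ such that
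$$R(w)\le(1+g/k)E_k(w)\quad\mbox{for all }w\ge0.$$
Thus $g$ measures the error in units of the average energy of a retained coefficient.

The LP solved by the CSSA has the constraints
\begin{equation}\label{cssa}
\tau_1=1,\quad\textstyle\sum_i\tau_i=k,\quad0\le\tau_i\le\tau_{\mathrm{parent}(i)}\;\;(i>1).
\end{equation}
The following lemma describes the two extremes. Its first part is a depth-first rounding in the spirit of~\cite{HIS}, and its second applies~\cite{martin} to the recursion of~\cite{ETP}.

\begin{lem}\label{ends}
(a) If $k\ge2J+2$, then (\ref{cssa}) has size at most $2N$ and gap at most $2J$.
(b) For every $k$ there is an LP of size $\mO(Nk)$ and gap $0$.
\end{lem}

\begin{IEEEproof}
(a) Let $\mathcal{L}(\lambda)$ be the maximum of $w(T)-\lambda(|T|-k)$ over all rooted trees. A feasible $\tau$ is an average of the indicators of its level sets, which are rooted trees, so $R(w)\le\mathcal{L}(\lambda)$. The convex function $\mathcal{L}$ has a minimizer $\lambda\ge0$, at which there are maximizing trees $S,T$ with $|S|\le k\le|T|$. Their intersection and union are also maximizers, so we may assume $S\subseteq T$.

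Add to $S$ the first $k-|S|$ nodes of $T\setminus S$ in depth-first preorder. The result lies in $\Tk$. The added nodes consist of at most $J$ nodes on the path to the last one, together with entire branches of $T$. The sum of $w_i-\lambda$ over such a branch is nonnegative, since deleting it cannot improve $T$. Hence $E_k(w)\ge\mathcal{L}(\lambda)-\lambda J$. The tree $\{1\}$ gives $\mathcal{L}(\lambda)\ge\lambda(k-1)$, so
$$R(w)\le\frac{k-1}{k-1-J}E_k(w)\le\Big(1+\frac{2J}{k}\Big)E_k(w).$$

(b) Let the variable $F_j(i,l)$ stand for the best energy of an $l$-node subtree at $i$ that uses only the first $j$ children. Write $F(i,l)$ when all children are allowed, and set $F(i,0)=0$. Impose $F_0(i,1)=w_i$ and, for the $j$th child $c$ of $i$,
$$F_j(i,l)\ge F_{j-1}(i,l-s)+F(c,s)$$
for all attainable sizes $0\le s<l\le k$. For every real $w$, the minimum of $F(1,k)$ is $E_k(w)$. The dual LP has objective $\langle w,\tau\rangle$, equations independent of $w$, and one nonnegative variable per inequality. Its projection onto $\tau$ has support function $E_k$, and so is the convex hull of the indicators of $\Tk$. As in~\cite{ETP}, the number of inequalities is $\mO(\sum_{j=0}^Jd^j\min(k,d^{J+1-j})^2)=\mO(Nk)$.
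\end{IEEEproof}

\section{The test signals}\label{signals}

We construct signals for which choosing a good tree amounts to choosing three integers with a prescribed sum. The energies must stay bounded, because only then does a constant additive error give a constant gap.

Fix a prime $p$ and an integer $m\ge1$. From now on, implied constants may depend on $d,p,m,r$. Assume that $2J\le k\le N/2$ and that $k$ exceeds a sufficiently large constant. Put $K=3m+2$, and let $h_0$ be the least integer with $d^{h_0}\ge2K^3$. Let $e$ be the largest integer for which $h=(m+2)e+h_0$ satisfies $d^{h+2}\le k$, and set
$$Q=d^{e-2},\qquad M=d^{J-h-2}.$$
Then $Q^{m+2}=\Theta(k)$ and $M\ge N/k$. Let $n$ be the largest integer with $(2p)^n\le Q^m$, and define
$$G=\FF_p^n,\qquad\mX=\{1,\ldots,M\}\times G\times G.$$
Let $U$ be a smallest $\FF_p$-vector space such that
\begin{equation}\label{ell}
\ell:=|U|-1\ge100\ln(2|\mX|).
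\end{equation}
Put $H=U\times\FF_p^p$, with coordinates numbered $0,\ldots,p$, coordinate $0$ lying in $U$. We call the $q=|H|^2$ elements of $H^2$ \textit{cells}. Since $|\mX|\le N^3$, we have
\begin{equation}\label{params}
q=\mO(J^2),\qquad|\mX|=\Omega(Nk^{2\vartheta-1}),
\end{equation}
where $\vartheta=\frac{m}{m+2}\cdot\frac{\ln p}{\ln2p}$.

We first define nonnegative functions on the cells. List the $p+1$ directions $(\alpha_i,\beta_i)$ of $\FF_p^2$, for $i=0,\ldots,p$, as $(0,1)$, $(1,0)$, $(1,-1)$, followed by the pairs $(1,\beta)$ with $\beta\ne0,-1$. For $u$ in the grid $\Gamma=U\times\{0,1\}^p$, let
$$X_0(u)=(\alpha_iu_i)_i,\quad X_1(u)=(\beta_iu_i)_i,\quad X_2=X_0+X_1,$$
and let $c(u)$ be the cell $(X_0(u),X_1(u))$. For $\sigma=0,1,2$, the vector $X_\sigma(u)$ determines every coordinate of $u$ except $u_\sigma$.

A \textit{colouring} is a map $\chi:U\to\{0,1\}$ with $\chi(0)=0$. With $I(u)=\one[u_i=0\mbox{ for all }i\ge3]$, define $f_0,f_1,f_2$ on $H$ by
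\begin{align*}
f_0(X_0(u))&=I(u)\,(2-\one[u_1\ne u_2]),\\
f_1(X_1(u))&=-I(u)\,\one[\chi(u_0)\ne u_2],\\
f_2(X_2(u))&=-I(u)\,\one[\chi(u_0)\ne u_1],
\end{align*}
and by $f_\sigma=2$ outside $X_\sigma(\Gamma)$. Finally, put
$$s_\chi(X,X')=f_0(X)+f_1(X')+f_2(X+X').$$

\begin{lem}\label{slack}
We have $0\le s_\chi\le6$, and for $u\in\Gamma$,
$$s_\chi(c(u))=2I(u)\,\one[\chi(u_0)=u_1=u_2].$$
\end{lem}

\begin{IEEEproof}
The formula holds because three bits contain either zero or two unequal pairs. Each $f_\sigma$ takes values in $[-1,2]$, so $s_\chi\le6$, and $s_\chi\ge0$ if the argument of some $f_\sigma$ is outside $X_\sigma(\Gamma)$. Otherwise, we claim that $(X,X')\in c(\Gamma)$. For $i\le2$, coordinate $i$ of the argument of $f_i$ vanishes, so $(X_i,X_i')=(\alpha_iu_i,\beta_iu_i)$ for some $u_i$, with $u_i=X_i\in\{0,1\}$ when $i=1,2$. For $i\ge3$, we have $X_i\in\{0,1\}$, $X_i'\in\{0,\beta_i\}$ and $X_i+X_i'\in\{0,1+\beta_i\}$. This leaves only the pairs $(0,0)$ and $(1,\beta_i)$.
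\end{IEEEproof}

A \textit{hash} $\Phi$ consists of a linear map $\varphi:G\to H$ and shifts $\zeta_j,\zeta_j'\in H$ for $1\le j\le M$. It sends $t=(j,x,x')\in\mX$ to the cell
$$\Phi t=(\varphi x+\zeta_j,\;\varphi x'+\zeta_j').$$
There is one test signal for each pair $(\Phi,\chi)$.

\begin{lem}\label{embed}
Let $W=(d+1)K^2$. There are trees $T_t\in\Tk$, $t\in\mX$, with the following property. For every $(\Phi,\chi)$ there are $w\in\{0,1,\ldots,2W\}^N$ and $\bar E\ge E_k(w)$ such that
$$\bar E-w(T_t)=s_\chi(\Phi t)\quad\mbox{for all }t\in\mX.$$
\end{lem}

\begin{IEEEproof}
\textit{Blocks.} Fix a node $v$ at level $2$. It has $M$ descendants at level $J-h$, and we build the same structure below each of them. A \textit{label} is either empty, of length $0$, or a string $(\sigma;\delta_1,\ldots,\delta_i)$ of length $1\le i\le m$, with type $\sigma\in\{0,1,2\}$ and digits in $\{0,\ldots,Q-1\}$. A label of length $m$ is \textit{full}, and spells the integer $\sum_i\delta_iQ^{m-i}$.

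In copy $j$, each label has an \textit{anchor} node. That of the empty label is the $j$th of the above descendants of $v$. An anchor has $d^e\ge4Q$ descendants at distance $e$. Use at most $3Q$ of them as anchors for the one-step extensions of its label, and reserve one more. The \textit{block} of the label consists of its anchor, all descendants at distance less than $e$, and a subtree rooted at the reserved node. Choose this subtree so that the block has $K^3d^e$ nodes for the empty label, and
$$K^3(d^e+\delta_iQ^{m-i})+\one[i=m]K^\sigma$$
nodes for $(\sigma;\delta_1,\ldots,\delta_i)$. There is room for this: at length $i$ the block size is at most $2K^3d^{(m+1-i)e}$, while the reserved node has at least $d^{h-(i+1)e}\ge2K^3d^{(m+1-i)e}$ descendants. The blocks are connected and pairwise disjoint.

Take three full labels of types $0,1,2$ in one copy, spelling $x_0,x_1,x_2$. They have $K-1$ prefixes in all, including themselves and the empty label. The blocks of these prefixes have total size
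$$S_0:=K^3\big((K-1)d^e+Q^m-1\big)+1+K+K^2$$
if and only if
\begin{equation}\label{sum}
x_0+x_1+x_2=Q^m-1.
\end{equation}

Let $L=J-h-2$. Fix a rooted tree $T_0$ with $k-L-S_0$ nodes that contains the parent of $v$ but not $v$. It exists because $S_0=\mO(Q^m)$ is at most $k/2$, $L+2\le k/2$, and more than $N/2$ nodes lie outside the subtree at $v$. Call a node \textit{loose} if it is neither in $T_0$ nor in a block. Each copy is joined to $T_0$ by a path of $L$ loose nodes. The union of $T_0$, this path, and the $K-1$ blocks of a triple satisfying (\ref{sum}) lies in $\Tk$. We call such a tree \textit{regular}.

\textit{Penalties.} For $T\in\Tk$ with indicator $\tau$, let $\mu(T)$ be the number of anchors in $T$, and put
$$V(T)=|T_0\setminus T|+\Big(\sum_{i\;\mathrm{loose}}\tau_i-L\Big)+{\sum_i}'(\tau_{\mathrm{parent}(i)}-\tau_i),$$
where the last sum runs over the block nodes that are not anchors. All three terms are nonnegative integers. For the middle one, note that $T$ has at least $L$ loose nodes if it meets a block, and at least $k-|T_0|>L$ otherwise.

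We claim that $T$ is regular if $V(T)=0$ and $\mu(T)<K$. Indeed, $T$ then consists of $T_0$, exactly $L$ loose nodes, and whole blocks of total size $S_0$. Let $l_\sigma<K$ count its blocks with a full label of type $\sigma$. Reduction modulo $K^3$ gives $l_0+l_1K+l_2K^2=1+K+K^2$, so $l_0=l_1=l_2=1$. The prefixes of these three labels account for at least $K-1$ anchors, with equality only if they lie in one copy. So they do lie in one copy, there are no other blocks, and (\ref{sum}) holds.

\textit{Energies.} For an integer $x\ge0$, let $\bar x\in G$ consist of its lowest $n$ digits in base $2p$, reduced modulo $p$. Call $x$ \textit{clean} if $x<(2p)^n$ and all its digits are less than $p$. The clean integers correspond bijectively to $G$, and for clean $x,x'$ we have $x+x'<Q^m$ and $\overline{x+x'}=\bar x+\bar x'$. For clean $x_0,x_1$ and $t=(j,\bar x_0,\bar x_1)$, let $T_t$ be the regular tree in copy $j$ determined by $x_0,x_1$.

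To the anchor of a full label in copy $j$ that spells $x$, assign the number
$$\begin{array}{ll}
f_0(\varphi\bar x+\zeta_j)&\mbox{for type }0,\\
f_1(\varphi\bar x+\zeta_j')&\mbox{for type }1,\\
f_2(\varphi\,\overline{Q^m-1-x}+\zeta_j+\zeta_j')&\mbox{for type }2,
\end{array}$$
except that in types $0$ and $1$ we assign $2$ if $x$ is not clean. Let $\Lambda(T)$ be the sum of these numbers over $T$. Then $\Lambda\ge-\mu$ on $\Tk$, and $\Lambda(T_t)=s_\chi(\Phi t)\ge0$. On every other regular tree $\Lambda\ge2-1-1=0$. Define
$$\Psi=\Lambda+K(\mu-K+1)+K^2V.$$
On regular trees $\Psi=\Lambda\ge0$. On the other members of $\Tk$ we have $V\ge1$ or $\mu\ge K$, and so
$$\Psi\ge(K-1)(\mu-K)+K^2V\ge0.$$
Finally, $\Psi(T)=\pi_0+\sum_{i\in T}\pi_i$ with integers $|\pi_i|\le dK^2+K+2\le W$ for $1\le i\le N$. Take $w_i=W-\pi_i$ and $\bar E=Wk+\pi_0$, so that $\bar E-w(T)=\Psi(T)$ on $\Tk$.
\end{IEEEproof}

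\section{Gap analysis}\label{analysis}

\begin{thm}\label{main}
Fix $d\ge2$, $r\ge1$ and $0<\gamma<1$. There are constants $g_0,C>0$ such that, if $J^C\le k\le N/2$, then every relaxation of size at most $Nk^{1-\gamma}$ has gap greater than $g_0$. More precisely, $R(w)>(1+g_0/k)E_k(w)$ for some $w$ with integer entries in $[0,C]$.
\end{thm}

The proof uses two lemmas. The first turns an accurate relaxation into a factorization of the values $s_\chi(\Phi t)$, and the second shows that any such factorization is large. Put
$$\nu=2^{p+1},\qquad\eta=1/(150\nu^2),$$
and let $\theta_c=\theta_c(\Phi)$ be the fraction of $t\in\mX$ with $\Phi t=c$. An \textit{approximate factorization} consists of positive semidefinite matrices $A=A(\Phi,\chi)$ and $B(t)$, with common diagonal blocks of orders $b_i$, such that for all $\Phi,\chi,t$, all blocks $i$ and all cells $c$,
\begin{gather}
\tr(A_iB_i(t))\le7,\label{bounded}\\
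\Big|\avg_{t\in\mX}\one[\Phi t=c]\tr(AB(t))-s_\chi(c)\theta_c\Big|\le\eta\Big(\theta_c+\frac1q\Big).\label{close}
\end{gather}
Its size is $\sum_ib_i^2$.

\begin{lem}\label{factor}
Suppose that a relaxation of size $D$ satisfies $R(w)\le E_k(w)+\eta$ for every $w$ in Lemma~\ref{embed}. Then there is an approximate factorization of size at most $(D+1)(1+14q/\eta)^{r+1}$.
\end{lem}

\begin{IEEEproof}
For each $(\Phi,\chi)$, the affine function $\bar E+\eta-\langle w,\tau(\xi)\rangle$ is nonnegative on the feasible set, and equals $s_\chi(\Phi t)+\eta$ at $\xi_{T_t}$. Work in the affine hull of the feasible set, where that set has an interior point $\xi_0$. This point is interior to the set defined by each single constraint. The support function of an intersection of convex sets with a common interior point is the infimal convolution of their support functions, and the infimum is attained~\cite[Cor.~16.4.1]{rockafellar}. Our function is therefore a nonnegative constant plus one affine function per constraint, each nonnegative wherever its constraint holds.

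For a matrix inequality, the kernel of $F_i(\xi_0)$ lies in the kernel of every $F_i(\xi)$, since $\xi_0$ is interior. After compression to its orthogonal complement, the inequality is strictly feasible. Semidefinite duality then writes the corresponding function as $\tr(A_iF_i(\xi))$ plus a nonnegative constant, with $A_i\succeq0$. Set $B_i(t)=F_i(\xi_{T_t})$, and collect all constants in one block of order $1$.

For a constraint of the third kind, the function is nonnegative on an affine fibre of $G_j$, hence constant on all fibres, and so it is an affine function of $G_j(\xi)$. Its values at the points $\xi_{T_t}$ form a nonnegative matrix $Y_j$ of rank at most $r+1$, with rows $(\Phi,\chi)$ and columns $t$. All the terms obtained so far are nonnegative, and they sum to $s_\chi(\Phi t)+\eta\le7$.

It remains to replace each $Y_j$ by blocks of order $1$. Give rows the norm $\avg_t|\cdot|$, and let $\rho=\eta/(7q)$. Scan the nonzero rows of $Y_j$ in order of decreasing norm, and keep a row if, after normalization, it is more than $\rho$ away from all normalized rows kept earlier. By a volume comparison, at most $(1+2/\rho)^{r+1}$ rows are kept. Replace each other nonzero row by an earlier kept row that excluded it, scaled down to the same norm. The new matrix has entries at most $7$, and is a sum of nonnegative rank-one matrices, one for each kept row. Each row has moved by at most $\rho$ times its norm. Summed over $j$, this is at most $7\rho=\eta/q$, which gives (\ref{close}).
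\end{IEEEproof}

For the second lemma, we show that the cell averages of $B(t)$ in a small factorization nearly satisfy certain linear relations. These relations allow each bit $\chi(a)$ to be predicted from $A$, although $A$ has too small an order to hold $\ell$ such bits. The last step follows the principle behind lower bounds for quantum random access codes~\cite{nayak}.

\begin{lem}\label{core}
Every approximate factorization has size greater than $|\mX|/(1300\nu q)$.
\end{lem}

\begin{IEEEproof}
Suppose that the size is $D\le|\mX|/(1300\nu q)$. Restrict each block to the range of $\avg_tB_i(t)$ and apply a congruence, so that $\avg_tB(t)$ is the identity $\mathrm{Id}$. This preserves (\ref{bounded}) and (\ref{close}) and does not increase the size. Define
$$P_c=\avg_t\one[\Phi t=c]B(t).$$
Write $\psi=A^{1/2}$ and $[P]=\tr(AP)=\langle\psi,P\psi\rangle$, using the Frobenius inner product. Summing (\ref{close}) over $c$ gives $[\mathrm{Id}]\le7$.

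Choose $\Phi$ and $\chi$ independently and uniformly. Each $\Phi t$ is a uniform cell, so $\EE\theta_c=1/q$. By (\ref{close}), for each fixed $\chi$,
\begin{equation}\label{mean}
\big|q\,\EE_\Phi[P_c]-s_\chi(c)\big|\le2\eta.
\end{equation}

\textit{Step 1: linear relations.} For $a\in U\setminus\{0\}$, consider the $\nu$ distinct cells $c(u)$ with $u\in\{0,a\}\times\{0,1\}^p$, which we call the corners for $a$. Let $\omega_a$ be $+1$ or $-1$ on a corner, according as $u$ has an even or odd number of nonzero coordinates, and $0$ on all other cells. Switching coordinate $i$ of $u$ reverses the sign, and moves the corner by an element of
$$H_i=\{(\alpha_iX,\beta_iX):X\in H\}.$$
So $\omega_a$ sums to zero on every coset of every $H_i$.

We claim that $\EE\,\omega_a(\Phi t)\omega_a(\Phi t')=0$ for $t\ne t'$. If $t,t'$ belong to different copies, then $\Phi t,\Phi t'$ are independent and uniform. Otherwise, let $(x,x')\ne0$ be their difference in $G^2$. Then $\Phi t'-\Phi t=(\varphi x,\varphi x')$ is independent of $\Phi t$. It is uniform on $H^2$ if $x,x'$ are linearly independent, and uniform on some $H_i$ if they are not. In all cases $\omega_a(\Phi t')$ has mean zero given $\Phi t$, which proves the claim.

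Next we dominate $A$ by a fixed matrix, using a determinant argument related to the rescaling in~\cite{briet}. On the sum of the ranges of the matrices $A_i(\Phi,\chi)$, let $A_i^*$ maximize the determinant over their convex hull. First-order optimality gives $\tr((A_i^*)^{-1}A_i)\le b_i$, so $A_i\preceq b_iA_i^*$. Let $\bar A$ have the blocks $b_iA_i^*$. By (\ref{bounded}),
$$\tr(B_i\bar A_iB_i)\le\tr(\bar A_iB_i)\tr B_i\le7b_i\tr B_i,$$
and hence $\avg_t\tr(B(t)\bar AB(t))\le7D$. Put
$$\Delta_a=\sum_c\omega_a(c)P_c=\avg_t\omega_a(\Phi t)B(t).$$
For every $\chi$ we have $\|\Delta_a\psi\|_F^2\le\tr(\Delta_a\bar A\Delta_a)$. By the claim, only the terms $t=t'$ contribute to the expectation of this trace. Since $\EE\,\omega_a(\Phi t)^2=\nu/q$, we obtain
\begin{equation}\label{small}
q\,\EE_\Phi\|\Delta_a\psi\|_F^2\le\frac{7\nu D}{|\mX|}\le\frac{7}{1300q}.
\end{equation}

\textit{Step 2: predicting one bit.} Let $o=c(0)$ and $c_a=c(a,1,1,0,\ldots,0)$, so that $\omega_a(o)=1$ and $\omega_a(c_a)=-1$. Let $Z_a$ be the sum of $P_c$ over the other corners for $a$. With $\kappa=1/(30\nu)$ and $\varepsilon=1/(70q)$, define
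\begin{align*}
P_a'&=P_{c_a}+\kappa Z_a+\varepsilon\,\mathrm{Id},\\
\Pi_a&=P_o-P_o(P_o+P_a')^{-1}P_o.
\end{align*}
The matrix $\Pi_a$ is the parallel sum~\cite{anderson} of $P_o$ and $P_a'$, and does not depend on $\chi$. Completing the square gives
\begin{equation}\label{parallel}
[\Pi_a]=\min_z\big\{\langle\psi-z,P_o(\psi-z)\rangle+\langle z,P_a'z\rangle\big\}.
\end{equation}
This identity holds for every $\psi$, so $0\preceq\Pi_a\preceq P_o$ and $\Pi_a\preceq P_a'$.

Suppose that $\chi(a)=0$. By Lemma~\ref{slack}, $s_\chi(c_a)=0$ and $s_\chi\le2$ on all corners. From $\Pi_a\preceq P_a'$ and (\ref{mean}),
\begin{equation}\label{zero}
q\,\EE_\Phi[\Pi_a]\le2\eta+\kappa\nu(2+2\eta)+7\varepsilon q\le0.2.
\end{equation}

Suppose that $\chi(a)=1$. Then $s_\chi$ equals $2$ at $o$ and $c_a$, and $0$ at the other corners. For any $z$,
\begin{align*}
[P_o]={}&\langle\psi-z,P_o\psi\rangle+\langle z,P_{c_a}\psi\rangle\\
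&-\sum_{c\ne o,c_a}\omega_a(c)\langle z,P_c\psi\rangle+\langle z,\Delta_a\psi\rangle.
\end{align*}
For $P\succeq0$ and $\lambda>0$ we have $|\langle z',P\psi\rangle|\le\lambda\langle z',Pz'\rangle+[P]/(4\lambda)$. Apply this with $\lambda=1$ to the first two terms and with $\lambda=\kappa$ in the sum. Bound the last term by $\varepsilon\|z\|_F^2+\|\Delta_a\psi\|_F^2/(4\varepsilon)$. Minimizing over $z$ and using (\ref{parallel}), we find
$$[\Pi_a]\ge\frac34[P_o]-\frac14[P_{c_a}]-\frac{[Z_a]}{4\kappa}-\frac{\|\Delta_a\psi\|_F^2}{4\varepsilon}.$$
Together with (\ref{mean}) and (\ref{small}), this gives
\begin{equation}\label{unit}
q\,\EE_\Phi[\Pi_a]\ge1-2\eta-\frac{\eta\nu}{2\kappa}-\frac{490}{5200}\ge0.8.
\end{equation}

\textit{Step 3: too many bits.} The signs $\varsigma_a=2\chi(a)-1$, $a\ne0$, are independent and uniform. By (\ref{zero}) and (\ref{unit}),
\begin{equation}\label{correlation}
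q\,\EE\sum_a\varsigma_a[\Pi_a]\ge0.3\,\ell.
\end{equation}
On the other hand, $\Pi_a=P_o^{1/2}R_aP_o^{1/2}$ for matrices $0\preceq R_a\preceq\mathrm{Id}$ that depend only on $\Phi$. By (\ref{close}), with the operator norm,
$$\sum_a\varsigma_a[\Pi_a]\le\Big\|\sum_a\varsigma_aR_a\Big\|\,\big(2\theta_o+\eta(\theta_o+1/q)\big).$$
For $\ell$ fixed symmetric contractions of order $b$, the matrix Khintchine inequality~\cite[Thm.~4.1.1]{tropp} states that $\EE\|\sum_a\varsigma_aR_a\|\le\sqrt{2\ell\ln(2b)}$. Here $b\le D\le|\mX|$, so (\ref{ell}) bounds the left side of (\ref{correlation}) by $(2+2\eta)\sqrt{0.02}\,\ell<0.29\,\ell$. This is a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Choose $p$ and $m$ so that $2\vartheta\ge2-\gamma/2$, and put $g_0=\eta/(2W)$. Since $J\ge2$, the condition $k\ge J^C$ with $C$ large implies the assumptions of Section~\ref{signals}. We also take $C\ge2W$.

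Suppose that a relaxation of size $D$ satisfies $R(w)\le(1+g_0/k)E_k(w)$ for every $w$ in Lemma~\ref{embed}. These vectors have $E_k(w)\le2Wk$, so $R(w)\le E_k(w)+\eta$. Lemmas~\ref{factor} and~\ref{core}, together with (\ref{params}), give
$$D+1=\Omega\big(|\mX|/q^{r+2}\big)=\Omega\big(Nk^{1-\gamma/2}/J^{2r+4}\big).$$
For $k\ge J^C$ and $C$ large enough, this forces $D>Nk^{1-\gamma}$.
\end{IEEEproof}

Theorem~\ref{main} also determines the exponent of $1/\epsilon$ in any approximation scheme based on these relaxations.

\begin{cor}\label{scheme}
Fix $d,r,\gamma$ as above. There is a constant $C'$ such that the following holds for $1/N\le\epsilon\le J^{-C'}$. For every $k$, some LP of size $\mO(NJ/\epsilon)$ satisfies $R(w)\le(1+\epsilon)E_k(w)$ for all $w\ge0$. For some $k$, every relaxation with this guarantee has size $\Omega(N/\epsilon^{1-\gamma})$.
\end{cor}

\begin{IEEEproof}
Use Lemma~\ref{ends}(a) if $k\ge2J/\epsilon+2$, and Lemma~\ref{ends}(b) otherwise. For the lower bound, take $k=\lfloor g_0/\epsilon\rfloor$. As $g_0\le1/2$, we have $J^C\le k\le N/2$ when $C'$ is large. The guarantee makes the gap at most $g_0$, so the size exceeds $Nk^{1-\gamma}$.
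\end{IEEEproof}

\section{Conclusion}\label{conclusion}

For $\mathrm{polylog}(N)\le k\le N/2$, the best worst-case relative error of a relaxation of wavelet tree projection stays between $\Omega(1/k)$ and $\mO((\log N)/k)$ at all sizes from $2N$ to $Nk^{1-\gamma}$, and is zero at size $\mO(Nk)$. Up to the logarithm in the error and the factor $k^\gamma$ in the size, the CSSA and ETP are thus the only two trade-offs available.

The result concerns the size of convex programs with signal-independent constraints, and is not a lower bound on the running time of general algorithms. It charges a matrix inequality for all of its entries, so it does not exclude very large but sparse ones. The constant $g_0$ is small and deteriorates rapidly as $\gamma\to0$. We do not know whether a relaxation of nearly linear size can remove the remaining factor $\log N$.

\end{document}
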